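\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\K}{\mathsf K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\Sym}{\mathfrak S}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Tr}{\mathrm T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On computing the determinant without breaking symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Villard has shown that the determinant of an $n\times n$ matrix can be computed without
divisions in $O(n^\omega)$ ring operations, where $\omega$ is a feasible exponent for matrix
multiplication. His algorithm depends on an ordering of the indices. It is proven here that
some such breaking of symmetry is unavoidable.

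Over a field of characteristic zero, consider a division-free algorithm whose intermediate
values span a space that is stable under simultaneous permutations of the rows and columns.
If it computes the determinant, then it produces $\Omega(n^{5/2})$ values, even when bilinear
maps are black boxes that are charged only for their outputs. If every scalar product counts
as a value, the bound is $\Omega(n^{7/2})$, and the same bound holds for the symmetric circuits
of Dawar and Wilsenach. All three bounds are tight. With a single final division, which
yields the determinant as a rational function, the costs drop to $O(n^\omega)$ in the first
model and to $O(n^3)$ in the other two. For symmetric algorithms, divisions therefore save a
polynomial factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\omega>2$ be such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.
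One may take $\omega<2.38$~\cite{CW90}. Elimination computes the determinant within this cost,
but it divides. Without divisions, the methods of Strassen~\cite{Str73} and
Berkowitz~\cite{Ber84} lose a factor of about $n$. The loss was reduced by
Kaltofen~\cite{Kal92} and by Kaltofen and Villard~\cite{KV05}. It has now been removed by
Villard~\cite{Vil26}, who obtains the characteristic polynomial over any commutative ring by a
straight-line program of length $O(n^\omega)$.

The determinant is unchanged when the same permutation is applied to the rows and to the
columns. Villard's algorithm does not share this invariance. It deforms the input to a fixed
cyclic permutation matrix, and it projects onto nested arithmetic progressions of indices. Both
choices are used to make certain block Hankel matrices invertible.

In characteristic zero there are algorithms that make no such choice. Le~Verrier's method
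derives the characteristic polynomial from the traces of the powers of the
matrix~\cite{Csa76}, and it divides only by integer constants. With the baby steps and giant
steps of Preparata and Sarwate~\cite{PrSa78}, it needs $O(\sqrt n)$ matrix powers. Villard's
algorithm costs as much as a constant number of matrix products. This raises the question
whether his result can be improved to an algorithm of the same cost that treats all indices
alike.

\subsection{Our result}\label{subsec:result}

The answer is negative, and the factor $\sqrt n$ is exactly what symmetry costs in
intermediate values.

Let $\K$ be a field of characteristic zero, and let $A=(a_{ij})$ be an $n\times n$ matrix of
indeterminates. The group $\Sym_n$ acts on $\K[A]$ by $a_{ij}\mapsto a_{\sigma(i)\sigma(j)}$.
For a sequence $v_1,\dots,v_T$ in $\K[A]$, let $V_s$ be the linear span of $1$, the $a_{ij}$,
and $v_1,\dots,v_s$. The sequence is
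\begin{itemize}
\item a \emph{quadratic program} if each $v_{s+1}$ is a sum of any number of products of two
elements of $V_s$;
\item a \emph{scalar program} if each $v_{s+1}$ is one product of two elements of $V_s$.
\end{itemize}
The program has $T$ steps and \emph{computes} the elements of $V_T$. Linear operations are
free, constants are arbitrary, and nothing is assumed about degree, homogeneity or depth.

Scalar programs are the usual division-free straight-line programs. Quadratic programs model
algorithms that, like the one in~\cite{Vil26}, call matrix and polynomial multiplication as
subroutines. A matrix product is $n^2$ quadratic steps. What happens inside the subroutine is
neither counted nor required to be symmetric.

The \emph{orbit dimension} of a program is the dimension of the span of all $\sigma v$, for
$\sigma\in\Sym_n$ and $v\in V_T$. The program is \emph{symmetric} if $V_T$ is stable under
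$\Sym_n$. Its orbit dimension is then at most $T+n^2+1$.

We also consider \emph{symmetric circuits}~\cite{DW20}. These have addition and multiplication
gates of arbitrary fan-in, and the action of each $\sigma\in\Sym_n$ on the variables must
extend to an automorphism of the circuit.

We prove that every quadratic program for $\det A$ has orbit dimension $\Omega(n^{5/2})$, that
every scalar program for $\det A$ has orbit dimension $\Omega(n^{7/2})$, and that every
symmetric circuit for $\det A$ has $\Omega(n^{7/2})$ gates (Theorem~\ref{thm:main}). On the
other hand, Villard's theorem gives cheap symmetric computations of two polynomials whose
quotient is $\det A$ (Proposition~\ref{prop:division}). The cost of the determinant in
characteristic zero is thus as follows.
\begin{center}
\begin{tabular}{lcc}
 & no division & one final division\\ \hline
symmetric quadratic programs (steps) & $\Theta(n^{5/2})$ & $O(n^\omega)$\\
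symmetric scalar programs (steps) & $\Theta(n^{7/2})$ & $O(n^3)$\\
symmetric circuits (gates) & $\Theta(n^{7/2})$ & $O(n^3)$
\end{tabular}
\end{center}
As usual, a program with a division computes a rational function. Ours is defined when the
diagonal entries of $A$ are distinct.

An algorithm that is valid over all commutative rings is valid over $\mathbb Q$. The lower
bounds therefore apply to any symmetric version of the algorithm of~\cite{Vil26}, whatever the
exponent of matrix multiplication. They say nothing about the length of programs that are not
symmetric.

\subsection{Symmetric computations}\label{subsec:earlier}

The closest earlier work is that of Dawar and Wilsenach. For the action considered here, and
in characteristic zero, they show that the determinant has symmetric circuits of polynomial
size and that the permanent does not~\cite{DW20}. They obtain an exponential lower bound for
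the determinant under a much larger group, which permutes rows and columns
independently~\cite{DW22}. Independent permutations are also the setting of the recent depth
hierarchies in~\cite{DDPS26}. Landsberg and Ressayre prove exponential bounds for equivariant
determinantal representations, again for larger groups~\cite{LR17}. These results do not
constrain Le~Verrier's method. For simultaneous permutations in characteristic zero, we know of
no earlier lower bound for the determinant that exceeds the cost of one matrix product in the
same model.

Two ideas in our proof come from earlier work. The square root arises because $q$ univariate
polynomials have only $O(q^2)$ pairwise products. This is in the spirit of the bound of
Paterson and Stockmeyer for polynomial evaluation~\cite{PaSt73}. Their argument does not apply
directly, since a symmetric program has access to individual entries, and it cannot be the
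whole story, since our bound fails when one division is allowed. The second idea is that a gate
of a small symmetric circuit depends on few indices~\cite{AD17,DW20}. We need it only for
product gates of large fan-in.

\subsection{Overview of the proof}\label{subsec:overview}

A monomial in the entries of a matrix is viewed as a directed graph. There are three
ingredients.

\begin{description}
\item[\normalfont\em (i) Sign changes.] We restrict $A$ to an affine subspace on which its
determinant is that of a smaller generic matrix $B$. On this subspace, some transpositions of
$\Sym_n$ act by changing the signs of a row and a column of $B$. In a quotient ring where all
monomials are unions of paths and cycles, these sign changes detect the endpoints of the paths.

\item[\normalfont\em (ii) Path lengths.] If the orbit dimension is small, the cycle-free part of
each value is a combination of single paths, with very regular coefficients. We record the
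lengths of these paths in a space $Q$ of univariate polynomials. Each dimension of $Q$
contributes $\Omega(n^2)$ to the orbit dimension. In a scalar program, each dimension but one
contributes $\Omega(n^3)$.

\item[\normalfont\em (iii) Closing the paths.] Apart from loops, a first cycle can only be
formed from two paths, so its length is governed by $Q\cdot Q$. If $\dim Q$ is much smaller
than $\sqrt n$, we construct a linear form that vanishes on all multiples of the cycles so
formed, and does not vanish on the determinant.
\end{description}

\subsection{Outline}

Sections~\ref{sec:ring}, \ref{sec:lengths} and~\ref{sec:closing} develop these three
ingredients for quadratic programs. Section~\ref{sec:scalar} contains the additional arguments
for scalar programs and for circuits. The main theorem and the upper bounds are in
Section~\ref{sec:main}.

\subsection{Preliminaries}\label{subsec:prelim}

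Throughout, $n$ is larger than a suitable absolute constant. The standard representation $\St$
of $\Sym_\mu$ consists of the functions on $\mu$ points whose values sum to zero. It has
dimension $\mu-1$, and its vectors fixed by $\Sym_{\mu-1}$ form a line. We use three classical
facts.

\begin{description}
\item[\normalfont (F1)] For $\mu\ge9$, the irreducible representations of $\Sym_\mu$ of dimension
less than $\mu(\mu-3)/2$ are the trivial one, $\St$, and their products with the
sign~\cite{Ras77}.
\item[\normalfont (F2)] For $0\le r\le\mu-3$, the space of functions on $r$-tuples of distinct
points contains the trivial representation once and $\St$ exactly $r$ times. It contains
neither of their products with the sign. This is a case of Young's
rule~\cite[Section~2.11]{Sag01}.
\item[\normalfont (F3)] For large $n$, a subgroup of $\Sym_n$ of index less than $\binom n4$
contains all even permutations that fix pointwise some set of at most three
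points~\cite[Theorem~5.2B]{DM96}.
\end{description}

\section{The restriction and the ring of paths and cycles}\label{sec:ring}

Put
\[
\kappa=\lfloor (n-5)/32\rfloor,\qquad m=16\kappa,\qquad h=5\kappa .
\]
Label $2m$ of the indices of $A$ by the pairs $(i,\epsilon)$, with $1\le i\le m$ and
$\epsilon=\pm1$. At least five indices remain, and we call them \emph{spare}. Let $B=(b_{ij})$
be an $m\times m$ matrix of indeterminates, and substitute
\begin{equation}\label{eq:subst}
a_{(i,\epsilon),(j,\epsilon')}\ \longmapsto\ \tfrac12\,(\delta_{ij}+\epsilon\epsilon'\,b_{ij}).
\end{equation}
The spare rows and columns are replaced by those of the identity matrix. In the basis formed by
the vectors $e_{(i,1)}-e_{(i,-1)}$, the vectors $e_{(i,1)}+e_{(i,-1)}$ and the spare unit
vectors, the resulting matrix is $\diag(B,I)$. Hence $\det A$ is mapped to $\det B$.

Let $G\subset\Sym_n$ be generated by the permutations of $i=1,\dots,m$ and by the
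transpositions of $(i,1)$ and $(i,-1)$. Under~\eqref{eq:subst}, $G$ acts on $B$ through
conjugation by signed permutation matrices. The transposition at $i$ multiplies row $i$ and
column $i$ of $B$ by $-1$. We call it the \emph{sign change at $i$}.

Identify $b_{ij}$ with an edge from $i$ to $j$. Let $\cR$ be the quotient of $\K[B]$ by the
ideal spanned by the monomials that have a vertex of in-degree or out-degree at least two, or a
connected component with more than $h$ vertices. The remaining monomials form a basis of $\cR$.
They are the vertex-disjoint unions of directed paths and cycles, each with at most $h$
vertices. A path has at least one edge, the length of a path or a cycle is its number of edges,
and $b_{ii}$ is a cycle of length one. Monomials of degree greater than $m$ vanish in $\cR$.
We have obtained a $G$-equivariant homomorphism
\[
\rho:\K[A]\longrightarrow\cR,\qquad \rho(\det A)=\det B .
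\]
The sign change at $i$ multiplies a basis monomial by $-1$ if $i$ is an endpoint of one of its
paths, and fixes it otherwise.

For $u\in\cR$, let $u(0)$ be the constant term, and let $\bar u$ be the sum of the terms that
contain no cycle. The map $u\mapsto\bar u$ commutes with $G$. Since the monomials containing a
cycle span an ideal, $\overline{uu'}$ is the cycle-free part of $\bar u\,\bar u'$. For
$i\ne j$, let $u_{ij}$ be the sum of the terms of $u$ whose monomial is a single path from $i$
to $j$.

Quadratic and scalar programs \emph{in $\cR$} are defined as in Section~\ref{subsec:result},
starting from $1$ and the $b_{ij}$. For use with circuits, we allow in both one more kind of
step, a \emph{null product}. This is a product $v=u_1\cdots u_t$ of any number of elements of
$V_s$ such that $\bar u_1\cdots\bar u_t=0$. It satisfies $\bar v=0$. To a program in $\cR$ we
attach
\[
X=\operatorname{span}\{\sigma\bar v:\ \sigma\in G,\ v\in V_T\},\qquad d=\dim X .
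\]
The image under $\rho$ of a program for $\det A$ is a program in $\cR$ of the same kind. It
computes $\det B$, and its $d$ is at most the orbit dimension of the original program.

\section{The space of path lengths}\label{sec:lengths}

In this section and the next, we fix a quadratic program in $\cR$ such that
\begin{equation}\label{eq:small}
d<\binom m4 .
\end{equation}

\begin{lemma}\label{lem:single}
Every $u\in V_T$ satisfies $\bar u=u(0)+\sum_{i\ne j}u_{ij}$. Moreover, for $i\neq j$, the space
$X_{ij}=\{u_{ij}:u\in X\}$ has dimension at most $d/\binom m2$.
\end{lemma}

\begin{proof}
The space $X$ is stable under the sign changes. It is therefore the direct sum of its subspaces
$X^S$, where $X^S$ consists of the elements all of whose monomials have $S$ as their set of
endpoints. Sets of equal size give subspaces of equal dimension. Hence $X^S=0$ for $|S|=4$,
by~\eqref{eq:small}, and $\dim X^S\le d/\binom m2$ for $|S|=2$. The second assertion follows,
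since $X_{ij}$ is a projection of $X^{\{i,j\}}$.

The first assertion holds on $V_0$. Suppose that it holds on $V_s$. If $v_{s+1}$ is a null
product, then $\bar v_{s+1}=0$. Otherwise each monomial of $\bar v_{s+1}$ has at most two
paths. A monomial with two paths has four endpoints, and this has been excluded.
\end{proof}

\begin{lemma}\label{lem:additive}
Let $u\in X$ and $i\ne j$. There are unique constants $c_a$ for $1\le a<h$, and unique
functions $c_{a,p}$ of sum zero on $\{1,\dots,m\}\setminus\{i,j\}$ for $1\le p<a<h$, such that
the coefficient in $u$ of each path $(i,l_1,\dots,l_{a-1},j)$ is
\begin{equation}\label{eq:additive}
c_a+\sum_{p=1}^{a-1}c_{a,p}(l_p).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu=m-2$, and let $\Sym_\mu$ permute the vertices other than $i$ and $j$. It acts on
$X_{ij}$. By~\eqref{eq:small} and Lemma~\ref{lem:single},
\[
\dim X_{ij}<\mu(\mu-1)/12\le\mu(\mu-3)/2 .
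\]
The coefficients of the paths of length $a$ form a function on $(a-1)$-tuples of distinct
points. By (F1) and (F2), $X_{ij}$ is a sum of trivial and standard representations.

For fixed $a$, formula~\eqref{eq:additive} defines an equivariant map from
$\K\oplus\St^{a-1}$ to the functions on these tuples. It is injective. Indeed, if
\eqref{eq:additive} always vanishes, then changing one $l_p$ shows that $c_{a,p}$ is constant,
hence zero, and then $c_a=0$. By (F2), its image is the sum of all the trivial and standard
subrepresentations.
\end{proof}

With this notation, we define the \emph{mean} $f$ and the \emph{deviations} $f_l$ of $u_{ij}$
as the polynomials
\[
f=\sum_a c_a\,x^a,\qquad f_l=\sum_a\sum_{p=1}^{a-1}c_{a,p}(l)\,x^a\quad(l\ne i,j).
\]
They depend linearly on $u_{ij}$. They are also defined for $u\in V_T$, since
$u_{ij}=\bar u_{ij}$. Let $Q\subset\K[x]$ be the span of the means and the deviations of all
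$u_{ij}$ with $u\in V_T$ and $i\ne j$. Let $Q'\subset Q$ be the span of the deviations alone.
Note that $x\in Q$, as the mean of $b_{12}$.

\begin{lemma}\label{lem:count}
We have $d\ge\binom m2\dim Q$ and $d\ge\binom m2(m-3)\dim Q'$.
\end{lemma}

\begin{proof}
Since $X$ is stable under permutations, all the means and deviations in question occur for
elements of $X_{12}$. Write $X_{12}\cong\K^\alpha\oplus\St^\beta$. By Lemma~\ref{lem:single},
$\alpha+(m-3)\beta\le d/\binom m2$.

The linear map $u_{12}\mapsto f$ is invariant under $\Sym_{m-2}$, so its rank is at most
$\alpha$. The map $u_{12}\mapsto f_l$ vanishes on $\K^\alpha$ and is invariant under the
stabilizer of $l$, so its rank is at most $\beta$. By symmetry, its image does not depend on
$l$. Thus $\dim Q'\le\beta$ and $\dim Q\le\alpha+\beta$.
\end{proof}

\section{From paths to cycles}\label{sec:closing}

We now show that $Q$ is large if the program computes $\det B$. Let $W\subset\K[x]$ be the span
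of $x$ and of the products of two elements of $Q$.

\begin{lemma}\label{lem:ideal}
If $\dim W\le\kappa$, there is an ideal $\cN$ of $\cR$ such that
\begin{enumerate}
\item[(a)] $\det B\notin\cN$;
\item[(b)] $b_{ii}\in\cN$ for all $i$;
\item[(c)] $u_{ij}\,u'_{ji}\in\cN$ for all $u,u'\in V_T$ and all $i\ne j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The nonzero elements of $W$ have at most $\kappa$ distinct valuations at $x=0$. There are
$2\kappa+1$ integers in $[3\kappa,5\kappa]$. We can therefore choose $k$ in this interval such
that neither $k$ nor $8\kappa-k$ is one of these valuations. Put $k_1=k_2=k$ and
$k_3=k_4=8\kappa-k$. Then $k_e\le h$ for each $e$, and $k_1+k_2+k_3+k_4=m$. By the choice of
$k$, we have $x^{k_e}\notin W+x^{k_e+1}\K[x]$. Hence there are linear forms $\varphi_e$ on
$\K[x]$ with
\begin{equation}\label{eq:phi}
\varphi_e(W)=0,\qquad \varphi_e(x^{k_e})=1,\qquad \varphi_e(x^\ell)=0\ \text{ for }\ell>k_e .
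\end{equation}
Define a linear form $\Phi$ on $\cR$ as follows. On a basis monomial that consists of exactly
four cycles, of lengths $\ell_1,\dots,\ell_4$, its value is
\begin{equation}\label{eq:Phi}
(m-\ell_1-\ell_2-\ell_3-\ell_4)!\ \sum_{\tau\in\Sym_4}\ \prod_{e=1}^4\varphi_{\tau(e)}(x^{\ell_e}).
\end{equation}
On all other basis monomials it is zero. The set
\[
\cN=\{u\in\cR:\ \Phi(uz)=0\text{ for all }z\in\cR\}
\]
is an ideal.

For (a), consider the permutations of $\{1,\dots,m\}$ with four cycles. They are even, and
their cycle lengths sum to $m$. By~\eqref{eq:phi}, a nonzero product in~\eqref{eq:Phi}
requires $\ell_e\le k_{\tau(e)}$ for all $e$. Both sides sum to $m$, so equality holds and the
product is $1$. Permutations with cycle lengths $k_1,\dots,k_4$ exist, and their monomials are
nonzero in $\cR$. Hence $\Phi(\det B)$ is a positive integer.

For (b) and (c), let $z$ be a basis monomial. All monomials of $b_{ii}$ and of
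$u_{ij}u'_{ji}$ are single cycles. We may thus assume that $z$ consists of three cycles, and
that it avoids $i$ in case (b) and both $i$ and $j$ in case (c). Otherwise $\Phi$ vanishes on
every term of the product. Let $\nu$ be the number of vertices outside $z$. For a cycle $C$ of
length $\ell$ that is disjoint from $z$, formula~\eqref{eq:Phi} reads
\begin{equation}\label{eq:theta}
\Phi(Cz)=(\nu-\ell)!\;\theta(x^\ell),
\end{equation}
where $\theta$ is a linear combination of the $\varphi_e$ that depends only on $z$. Explicitly,
if $z$ has cycle lengths $\ell_1,\ell_2,\ell_3$, then
$\theta=\sum_\tau\bigl(\prod_{e\le3}\varphi_{\tau(e)}(x^{\ell_e})\bigr)\varphi_{\tau(4)}$.
By~\eqref{eq:phi}, $\theta$ vanishes on $W$, and $\theta(x^\ell)=0$ if $\ell>h$ or $\ell>\nu$.
Since $x\in W$, this proves (b).

For (c), let $f,f_l$ and $g,g_l$ be the means and deviations of $u_{ij}$ and $u'_{ji}$,
respectively. Expand both factors by~\eqref{eq:additive}. A term of the expansion prescribes
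the lengths $a$ and $a'$ of the two paths. On each path it also prescribes either nothing, or
one inner vertex together with its position. The term contributes only if the prescribed
vertices are distinct and lie outside $z$. Let $r\in\{2,3,4\}$ be their number, including $i$
and $j$, and let $\ell=a+a'$. If $\ell\le\nu$, the other vertices of the cycle can be chosen
outside $z$ in $(\nu-r)!/(\nu-\ell)!$ ways. By~\eqref{eq:theta}, the term contributes its
coefficient times $(\nu-r)!\,\theta(x^{a+a'})$. This remains true if $\ell>\nu$ or $\ell>h$,
when the contribution is zero. Summing over the lengths and the positions gives
\[
\Phi(u_{ij}u'_{ji}z)=(\nu-2)!\,\theta(fg)
+\sum_{l}(\nu-3)!\,\theta(f_l\,g+f\,g_l)
+\sum_{l\ne l'}(\nu-4)!\,\theta(f_l\,g_{l'}),
\]
where $l$ and $l'$ range over the vertices outside $z$ other than $i$ and $j$. Every argument of
$\theta$ lies in $W$, so the sum is zero.
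\end{proof}

\begin{lemma}\label{lem:sqrt}
If the program computes $\det B$, then $\dim Q\ge\sqrt\kappa$.
\end{lemma}

\begin{proof}
Suppose that $\dim W\le\kappa$, and let $\cN$ be given by Lemma~\ref{lem:ideal}. We claim that
$v\equiv\bar v\bmod\cN$ for all $v\in V_s$. For $s=0$ this follows from (b). Assume the claim
for $V_s$, and let $u,u'\in V_s$. A nonzero product of two paths contains a cycle exactly when
one goes from some $i$ to some $j$ and the other from $j$ to $i$. By Lemma~\ref{lem:single}
and (c),
\[
uu'\equiv\bar u\,\bar u'=\overline{uu'}+\sum_{i\ne j}u_{ij}u'_{ji}\equiv\overline{uu'}
\pmod{\cN}.
\]
By linearity, the claim holds for any sum of such products. A null product $v=u_1\cdots u_t$
satisfies $v\equiv\bar u_1\cdots\bar u_t=0=\bar v$. This proves the claim.

Every monomial of $\det B$ contains a cycle. The claim therefore gives $\det B\in\cN$, contrary
to (a). Hence $\dim W\ge\kappa+1$. With $q=\dim Q\ge1$, we obtain
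$\kappa\le q(q+1)/2\le q^2$.
\end{proof}

\section{Scalar programs and circuits}\label{sec:scalar}

A matrix product can create a new mean without any deviation, because it sums over the vertex
at which two paths are joined. A single scalar product cannot do this.

\begin{lemma}\label{lem:scalar}
For a scalar program in $\cR$ that satisfies~\eqref{eq:small}, we have $Q=\K x+Q'$.
\end{lemma}

\begin{proof}
We show by induction on $s$ that the means of the $u_{ij}$, for $u\in V_s$, lie in $\K x+Q'$.
This is clear for $V_0$, and null products add nothing. For any other step, after subtracting
an element of $V_s$, the new value is $w=yy'$ with $y,y'\in V_s$ and $y(0)=y'(0)=0$. Write
$y[P]$ for the coefficient of a path $P$ in $y$, and put
\[
\gamma(P,P')=y[P]\,y'[P']+y'[P]\,y[P'].
\]
By Lemma~\ref{lem:single}, $\bar y$ and $\bar y'$ are combinations of single paths. Hence the
coefficient of a path in $w$ is the sum of $\gamma(P,P')$ over its splittings into an initial
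path $P$ and a final path $P'$. If $P$ and $P'$ are vertex-disjoint, then $\gamma(P,P')$ is the
coefficient of $PP'$ in $w$. This coefficient is zero by Lemma~\ref{lem:single} applied to $w$.

Fix $i\ne j$. Suppose that three paths occurring in $w_{ij}$ have pairwise disjoint sets of
inner vertices. Split them as $P_eP'_e$, for $e=1,2,3$, so that $\gamma(P_e,P'_e)\ne0$. For
$e\ne e'$ the paths $P_e$ and $P'_{e'}$ are vertex-disjoint. The $3\times3$ matrix
$(\gamma(P_e,P'_{e'}))$ is then diagonal and invertible. This is impossible, since it is a sum
of two matrices of rank at most one.

Take a maximal family of paths occurring in $w_{ij}$ with disjoint sets of inner vertices. It
has at most two members, and every path occurring in $w_{ij}$ passes through one of their
inner vertices. Let $Y$ consist of the vertices other than $i$, $j$ and these inner vertices.
Then $|Y|\ge m-2h\ge h$, and the expression~\eqref{eq:additive} for $w_{ij}$ vanishes whenever
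all $l_p$ lie in $Y$. Changing one $l_p$ within $Y$ shows that $c_{a,p}$ is constant on $Y$.
For any $l\in Y$ it follows that $c_a+\sum_pc_{a,p}(l)=0$ for all $a$. The mean of $w_{ij}$ is
therefore $-f_l$, which lies in $Q'$.
\end{proof}

A product gate of large fan-in cannot simply be split into binary products, since the partial
products may have large orbits. In $\cR$ we can use logarithms instead.

\begin{lemma}\label{lem:circuit}
If a symmetric circuit with $N<\binom n4$ gates computes $\det A$, then there is a scalar
program in $\cR$ that computes $\det B$ and has $d\le 11N+m^2+1$.
\end{lemma}

\begin{proof}
For $S\subset\{1,\dots,m\}$, let $G_S$ be the subgroup of $G$ that fixes all indices
$(i,\pm1)$ with $i\in S$. Suppose that $|S|\le3$, and that $z\in\cR$ is fixed by $G_S$ and has
$z(0)=0$. Then $\bar z$ is a combination of single paths with endpoints in $S$. A nonzero
product of three such paths has no endpoint left, so it contains a cycle. Hence
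\begin{equation}\label{eq:cube}
\overline{z^e}=0\qquad\text{for }e\ge3 .
\end{equation}
A product of four such paths is zero, because two of them start at the same vertex.

Let $g$ be a gate. By its value we mean the image under $\rho$ of the polynomial it computes.
The permutations that extend to an automorphism fixing $g$ form a subgroup of $\Sym_n$ of index
at most $N$. By (F3), this subgroup contains the even permutations that fix pointwise a set
$\Delta$ of at most three indices. Let $S=S(g)$ be the set of $i$ such that $(i,1)$ or $(i,-1)$
is in $\Delta$. An odd element of $G_S$ can be made even by composing it with a transposition
of two spare indices outside $\Delta$, and this does not affect images under $\rho$. Therefore
$G_S$ fixes the value of $g$, and it permutes the multiset of the values of the children of
$g$.

We treat the gates in topological order. Input gates and addition gates need no step. Whenever
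the value $u$ of a gate has been obtained and $u(0)\ne0$, we compute all powers of the
nilpotent element $z=u/u(0)-1$. Then $\log(u/u(0))$ is available as a linear combination.

Let $g$ be a multiplication gate, and let $S=S(g)$. Let $L$ be the sum of $\log(u/u(0))$ over
the values $u$ of its children with $u(0)\ne0$. This element is fixed by $G_S$. We compute its
powers, and so obtain $\exp L$. Let $y_1,\dots,y_t$ be the values of the other children. Up to
a constant factor, the value of $g$ is $(\exp L)\,y_1\cdots y_t$. If $t\le3$, we multiply by
the $y_e$ one at a time.

If $t\ge4$, we claim that $\bar y_1\cdots\bar y_t=0$, so that the value of $g$ is a null
product. This is clear if all paths in the $\bar y_e$ have their endpoints in $S$. Otherwise,
for some $e$, the set $E$ of the endpoints outside $S$ that occur in $\bar y_e$ is nonempty. It
has at most three elements, since $y_e$ is the value of a gate. The set $E$ has at least $m-3$
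images under $G_S$. A sign change at a point of $E$ changes $\bar y_e$ and preserves $E$. Hence
$\bar y_e$ has at least $2(m-3)>m$ images under $G_S$, all of which occur among
$\bar y_1,\dots,\bar y_t$. Thus $t>m$. The factors have no constant term, so their product
vanishes in $\cR$.

To bound $d$, list for each gate those of the following elements that were defined: its value,
$z^2$, $L^2$, and, when $t\le3$, the products $(\exp L)\prod_{e\in J}y_e$ for
$J\subset\{1,\dots,t\}$. This gives a set of at most $11N$ elements, which is stable under $G$
because the circuit is symmetric. By~\eqref{eq:cube}, $X$ lies in the span of their cycle-free
parts, of $1$, and of the $b_{ij}$.
\end{proof}

\section{Determinant}\label{sec:main}

We can now combine the lower bound on $\dim Q$ with the cost of each of its dimensions.

\begin{theorem}\label{thm:main}
Let $\K$ be a field of characteristic zero, and let $A$ be an $n\times n$ matrix of
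indeterminates.
\begin{enumerate}
\item[(a)] Every quadratic program for $\det A$ has orbit dimension $\Omega(n^{5/2})$. The least
number of steps of a symmetric quadratic program for $\det A$ is $\Theta(n^{5/2})$.
\item[(b)] Every scalar program for $\det A$ has orbit dimension $\Omega(n^{7/2})$. The least
number of steps of a symmetric scalar program for $\det A$ is $\Theta(n^{7/2})$.
\item[(c)] The least number of gates of a division-free symmetric circuit for $\det A$ is
$\Theta(n^{7/2})$.
\end{enumerate}
The same statements hold for the coefficients of the characteristic polynomial of $A$, computed
together.
\end{theorem}

\begin{proof}
Consider a quadratic program in $\cR$ for $\det B$. If~\eqref{eq:small} fails, then
$d=\Omega(n^4)$. Otherwise Lemmas~\ref{lem:count} and~\ref{lem:sqrt} give
\[
d\ge\binom m2\sqrt\kappa=\Omega(n^{5/2}).
\]
If the program is also scalar, Lemma~\ref{lem:scalar} gives $\dim Q'\ge\sqrt\kappa-1$, and then
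\[
d\ge\binom m2(m-3)(\sqrt\kappa-1)=\Omega(n^{7/2}).
\]
Applying this to the image of a program under $\rho$ proves the lower bounds in (a) and (b).
Lemma~\ref{lem:circuit} then gives the lower bound in (c). Up to sign, the determinant is a
coefficient of the characteristic polynomial, so the lower bounds carry over.

The upper bounds are those of~\cite{PrSa78}. With $r=\lceil\sqrt n\,\rceil$, compute the
matrices $A^a$ and $A^{ra'}$ for $0\le a,a'\le r$, using at most $2r$ matrix products. For
$1\le k\le n$, write $k=a+ra'$ and compute
\[
\tr A^k=\sum_{i,j}(A^a)_{ij}\,(A^{ra'})_{ji}.
\]
Newton's identities then give the characteristic polynomial in $O(n^2)$ operations. This is a
quadratic program with $O(n^{5/2})$ steps. When all sums are written out, it has $O(n^{7/2})$
products and sums. In both forms, $\Sym_n$ permutes the operations up to the computation of the
traces, and it fixes the traces and all later values.
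\end{proof}

It remains to see the effect of a division. We first pass to a basis that is built from the
input and does not depend on the order of the indices. After that, any algorithm is symmetric.

\begin{proposition}\label{prop:division}
Let $\delta=\prod_{i<j}(a_{ii}-a_{jj})^2$. The polynomials $\delta$ and $\delta\det A$ are
computed by a symmetric quadratic program that has $O(n^\omega)$ steps and can be executed in
$O(n^\omega)$ ring operations. They are also computed by a symmetric scalar program with
$O(n^3)$ steps, and by a symmetric circuit with $O(n^3)$ gates.
\end{proposition}

\begin{proof}
Let $U$ be the Vandermonde matrix with entries $a_{ii}^k$, for $1\le i\le n$ and $0\le k<n$.
Compute $U$, $AU$, $U^{\Tr}U$ and $U^{\Tr}AU$. The group $\Sym_n$ permutes the rows of the first
two matrices, and it fixes every entry of the last two. We have
\[
\det(U^{\Tr}U)=\delta,\qquad \det(U^{\Tr}AU)=\delta\det A .
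\]
By~\cite[Theorem~5.1]{Vil26}, these two determinants are computed from the entries by a
division-free straight-line program of length $O(n^\omega)$. All its values are polynomials in
invariants, hence invariant. This proves the first assertion.

For the other two, use the classical formula in the three matrix products. Its $O(n^3)$
products and sums are permuted by $\Sym_n$. Then apply~\cite{Vil26} with $\omega=3$.
\end{proof}

One division now gives $\det A$. To remove it by Strassen's method~\cite{Str73}, one would
expand around a matrix at which $\delta\ne0$. No such matrix is fixed by $\Sym_n$.
Theorem~\ref{thm:main} shows that every way of removing this division must either give up the
symmetry or lose a polynomial factor.

Even partial symmetry is expensive. Suppose that the space $V_T$ of a quadratic program for
$\det A$ is stable under the permutations of only $n'$ of the indices. Replacing the other rows
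and columns by those of the identity shows that the program has $\Omega({n'}^{5/2})$ steps.
For $\omega<2.38$, this exceeds $n^\omega$ as soon as $n'\ge n^{0.96}$.

Finally, Theorem~\ref{thm:main}(a) determines the number of steps and does not account for the
work inside the black boxes. We leave open whether symmetric quadratic programs need
$n^{\omega+1/2-o(1)}$ operations, for the optimal exponent $\omega$, when this work is included.

\end{document}
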